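# A Short Proof That Recognizing Signomial Convexity is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Sakos and Varvitsiotis proved that convexity, log-coordinate convexity and log-log convexity of a signomial are strongly NP-hard to recognize, on a box and globally. We obtain all six results from one elementary reduction from Independent Set. Using one extra variable, we turn a signomial $q$ into a positive sum of squares that has the three properties exactly when $q$ is nonnegative. The verification rests on a one-line identity and the Cauchy–Schwarz inequality. It needs no hardness result for polynomial convexity, no approximation of Hessians, and no separate treatment of unbounded domains.

## 1 Introduction

A *signomial* is a function on the positive orthant $\mathbb R^n_{++}$ of the form
$$
f(x)=\sum_{\alpha\in A}c_\alpha x^\alpha,\qquad x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n},
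$$
with $A\subset\mathbb R^n$ finite and nonzero real coefficients $c_\alpha$.

Convex optimization can be applied to $f$ in three ways. The function $f$ may itself be *convex*. It is *log-coordinate convex* if $y\mapsto f(e^y)$ is convex, the exponential being taken in each coordinate. It is *log-log convex* if it is positive and $y\mapsto\log f(e^y)$ is convex. The third property implies the second, since the exponential of a convex function is convex. Both hold when all coefficients are positive, which is the basis of geometric programming [4].

With coefficients of both signs, each of the three properties is strongly NP-hard to recognize, on a box and on the whole domain. This is the main result of Zheng, Sakos and Varvitsiotis [10], who prove it through several constructions. We ask: *Can one explicit signomial account for all six hardness results?*

**Contributions.** We show that it can. Write a signomial as $q=q_+-q_-$, where $q_+$ collects the terms with positive coefficients, and consider
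$$
\Bigl(M+\frac1{x_0}\Bigr)^2q_+(x)+\Bigl(M-\frac1{x_0}\Bigr)^2q_-(x),\qquad M>0 .
$$
If $q$ is nonnegative and has nonpositive exponents, this function has all three properties everywhere. If $q$ is negative somewhere, all three fail along a segment in the $x_0$-direction. For our instances that segment is an edge of the box $[1,2]^{n+1}$, so the same signomial serves for the compact and the global problems.

Section 2 encodes Independent Set in the sign of $q$ (Lemma 2.1) and analyzes the construction (Lemma 2.2). Section 3 combines the two lemmas (Theorem 3.1). The only hardness result used in the proof is the NP-hardness of Independent Set [8].

**Related work.** The proof in [10] starts from gap versions of two hardness theorems for polynomial convexity, due to Ahmadi, Olshevsky, Parrilo and Tsitsiklis [2] and to Ahmadi and Hall [1]. For the logarithmic notions, it substitutes $(e^{hy_i}-1)/h$ for each variable and bounds the resulting error in the Hessian. It then adds a rapidly growing exponential sum, tuned to dominate outside a box while remaining small on a smaller box. None of these theorems or steps is used here. Our instances are polynomials in the reciprocals of the variables, so we do not reprove the results of [1, 2].

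Several of our ingredients have precedents. Lemma 2.1 is an inhomogeneous form of the Motzkin–Straus theorem [9], proved by their weight-shifting argument. The plan of placing a nonnegativity instance in one block of a Hessian, and adding terms that absorb the mixed derivatives, comes from [2]. Chin [6, Lemma 5.2] uses one extra variable and a coefficientwise dominating polynomial to pass from convexity to log-concavity. The obstruction in Lemma 2.2(ii) is of a kind known for univariate log-log convex polynomials, whose first two and last two coefficients cannot be negative [7, Section 4]. Finally, our Cauchy–Schwarz step follows the classical proof that log-sum-exp is convex, and we return to the original variables by a standard composition rule [5, Chapter 3].

## 2 Recognition Problems and the Reduction

### 2.1 Signomial nonnegativity: hard instances

An instance of Independent Set consists of a simple graph $G=(\{1,\dots,n\},E)$ and an integer $1\le k\le n$. The question is whether $G$ has $k$ pairwise nonadjacent vertices. Define
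$$
p(u)=k-1+\sum_{i=1}^n(u_i^2-2u_i)+2\sum_{\{i,j\}\in E}u_iu_j
$$
and
$$
q(x)=p\bigl((2/x_1-1)^2,\dots,(2/x_n-1)^2\bigr). \tag{1}
$$

Thus $q$ is an integer polynomial of degree four in $1/x_1,\dots,1/x_n$. It has $O(n^2)$ terms, one of which is $16x_1^{-4}$. Let $N$ be the sum of the absolute values of its coefficients. The corresponding sum for $(2/x_i-1)^2$ is $9$, so
$$
16\le N\le k-1+99n+162|E|\le100n^2 .
$$

**Lemma 2.1.** *If $G$ has no independent set of size $k$, then $q\ge0$ on $\mathbb R^n_{++}$. Otherwise $q(\hat x)=-1$ for some $\hat x\in\{1,2\}^n$.*

*Proof.* Suppose there is no such set. It suffices to show that $p(u)\ge0$ for all $u\ge0$. If $\{i,j\}\in E$, the terms of $p$ of degree two in $(u_i,u_j)$ add up to $(u_i+u_j)^2$, so $p$ is affine in the direction $e_i-e_j$. If $u_i,u_j>0$, we can therefore move all the weight of one of these coordinates to the other without increasing $p$. Each move shrinks the support of $u$, so we may assume that the support $S$ is independent. Then $|S|\le k-1$ and
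$$
p(u)=k-1-|S|+\sum_{i\in S}(u_i-1)^2\ge0 .
$$

Now let $S$ be an independent set of size $k$. Take $\hat x_i=1$ for $i\in S$ and $\hat x_i=2$ otherwise. The argument of $p$ in (1) is then the indicator vector of $S$, and $q(\hat x)=k-1-k=-1$. ∎

### 2.2 The six recognition problems

We use the problems of [10]. The input is a signomial $f$ with rational coefficients and exponents. In the *constrained* variant, the input also specifies a compact convex set $X\subset\mathbb R^n_{++}$ or $Y\subset\mathbb R^n$. In the *unconstrained* variant, $X=\mathbb R^n_{++}$ and $Y=\mathbb R^n$.

**Problem 1** (Signomial-Convexity). Is $f$ convex on $X$?

**Problem 2** (Log-Coordinate-Convexity). Is $f(e^y)$ convex on $Y$?

**Problem 3** (Log-Log-Convexity). Given the promise that $f(e^y)>0$ on $Y$, is $\log f(e^y)$ convex on $Y$?

A problem is *strongly* NP-hard if it stays NP-hard when all numerators and denominators in the input are bounded by a polynomial in the input length. As in [2, 10], a large independent set will correspond to a *failure* of convexity. In terms of many-one reductions, the conclusion is therefore coNP-hardness.

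### 2.3 From nonnegativity to convexity

Let $q=\sum_{\alpha\in A}c_\alpha x^\alpha$ be any signomial, and put
$$
q_+=\sum_{c_\alpha>0}c_\alpha x^\alpha,\qquad q_-=\sum_{c_\alpha<0}|c_\alpha|x^\alpha,\qquad \bar q=q_++q_- .
$$
We make $q$ the middle coefficient of a quadratic in $1/x_0$, so that for large $x_0$ it determines the sign of the curvature in $x_0$. The outer coefficients are chosen to complete each term of $q$ to a square. For $M>0$, define
$$
f(x_0,x)=\Bigl(M^2+\frac1{x_0^2}\Bigr)\bar q(x)+\frac{2M}{x_0}\,q(x). \tag{2}
$$
Equivalently,
$$
f(x_0,x)=\Bigl(M+\frac1{x_0}\Bigr)^2q_+(x)+\Bigl(M-\frac1{x_0}\Bigr)^2q_-(x). \tag{3}
$$

**Lemma 2.2** (Sign-to-curvature transfer). *Suppose that $q_+\neq0$ and that all exponents of $q$ are nonpositive. Then $f>0$ on $\mathbb R^{n+1}_{++}$, and the following hold.*

*(i) If $q\ge0$ on $\mathbb R^n_{++}$, then $f$ is globally convex, log-coordinate convex and log-log convex.*

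*(ii) If $Mr\,q(\hat x)+2\bar q(\hat x)<0$ for some $r>0$ and $\hat x\in\mathbb R^n_{++}$, then $f$ is not convex on the segment $\Sigma=[r,2r]\times\{\hat x\}$, and neither $f(e^y)$ nor $\log f(e^y)$ is convex on the segment $\log\Sigma$.*

*Proof.* Positivity is clear from (3).

(i) Restrict $f$ to an arbitrary line in logarithmic coordinates, $x_j=e^{y_j+sd_j}$ for $0\le j\le n$. Primes denote derivatives in $s$. By (3),
$$
f=\sum_{\alpha\in A}\psi_\alpha^2,\qquad \psi_\alpha=a_\alpha+b_\alpha,
$$
where
$$
a_\alpha=M\sqrt{|c_\alpha|x^\alpha},\qquad b_\alpha=\frac{\operatorname{sgn}c_\alpha}{x_0}\sqrt{|c_\alpha|x^\alpha}.
$$
Fix $\alpha$ and drop the subscript. Both $a$ and $b$ are constant multiples of exponentials in $s$: we have $a'=\lambda a$ and $b'=\mu b$ for constants with $\lambda-\mu=d_0$. Differentiating $\psi^2=a^2+2ab+b^2$ twice gives
$$
(\psi^2)''=4\lambda^2a^2+2(\lambda+\mu)^2ab+4\mu^2b^2=4(\psi')^2+2d_0^2\,ab .
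$$
Since $\sum_\alpha a_\alpha b_\alpha=Mq/x_0$, summing over $\alpha$ yields
$$
f''=4\sum_\alpha(\psi_\alpha')^2+\frac{2Md_0^2}{x_0}\,q . \tag{4}
$$
The last term is nonnegative by hypothesis. By the Cauchy–Schwarz inequality,
$$
(f')^2=4\Bigl(\sum_\alpha\psi_\alpha\psi_\alpha'\Bigr)^2\le4f\sum_\alpha(\psi_\alpha')^2\le ff'' .
$$
Hence $(\log f)''\ge0$. So $f$ is log-log convex, and $g(y)=f(e^y)$ is convex.

Next, $f$ is nonincreasing in every variable. For $x_1,\dots,x_n$ this follows from (3), because the exponents are nonpositive. For $x_0$ it follows from (2), because $q\ge0$. Thus $g$ is convex and nonincreasing in each coordinate. As the logarithm is concave, the composition $f=g\circ\log$ is convex.

(ii) Write $x_0=e^{y_0}$. From (2),
$$
\frac{\partial^2f}{\partial x_0^2}=\frac{4Mx_0\,q+6\bar q}{x_0^4},\qquad
\frac{\partial^2f}{\partial y_0^2}=\frac{2Mx_0\,q+4\bar q}{x_0^2}. \tag{5}
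$$
The hypothesis forces $q(\hat x)<0$, so $Mx_0\,q(\hat x)<-2\bar q(\hat x)$ for all $x_0\ge r$. Both derivatives are therefore negative on $\Sigma$. Hence $f$ is not convex on $\Sigma$, and $f(e^y)$ is not convex on $\log\Sigma$. It follows that $\log f(e^y)$ is not convex on $\log\Sigma$ either. ∎

## 3 Constrained and Unconstrained Hardness

It remains to choose $M$ so that Lemma 2.2(ii) applies with $r=1$.

**Theorem 3.1.** *Problems 1, 2 and 3 are strongly NP-hard in both their constrained and unconstrained variants. This holds for globally positive signomials with integer coefficients and exponents in $\{-4,\dots,0\}$. In the constrained variants one may fix $X=[1,2]^m$ and $Y=[-1,1]^m$, where $m$ is the number of variables.*

*Proof.* Given $(G,k)$, form $q$ by (1), and then $f$ by (2) with $M=3N$. The signomial $f$ has $m=n+1$ variables, $O(n^2)$ terms, and exponents in $\{-4,\dots,0\}$. Its coefficients $M^2|c_\alpha|$, $|c_\alpha|$ and $2Mc_\alpha$ are integers of absolute value at most $9N^3=O(n^6)$, computable in polynomial time. Lemma 2.2 applies to $q$, so $f$ is positive everywhere and the promise of Problem 3 always holds.

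Suppose $G$ has no independent set of size $k$. Then $q\ge0$ by Lemma 2.1. By Lemma 2.2(i), $f$ has all three properties globally, and hence also on the boxes.

Suppose $G$ has such a set. Then $q(\hat x)=-1$ for some $\hat x\in\{1,2\}^n$. Since the exponents are nonpositive, $\bar q(\hat x)\le N$, and so
$$
Mq(\hat x)+2\bar q(\hat x)\le-3N+2N<0 .
$$
Apply Lemma 2.2(ii) with $r=1$. We have $\Sigma\subset[1,2]^m$ and $\log\Sigma\subset[0,\log2]^m\subset[-1,1]^m$. All three properties therefore fail on the boxes, and hence also globally.

Thus each of the six problems has answer *yes* on $f$ exactly when $G$ has no independent set of size $k$. ∎

The authors of [10] also emphasize that hardness does not depend on exponentially small curvature. This refinement follows from our instances by adding a fixed signomial, as Appendix A shows.

## 4 Conclusion

All six hardness results come from identity (4). Along any line in logarithmic coordinates, the second derivative of $f$ is a sum of squares plus a nonnegative multiple of $q$. The identity is exact and holds on the whole space, so there is no approximation error to bound and no behavior at infinity to control. Taking $r$ large in Lemma 2.2(ii) gives an equivalence for every $q$ covered by that lemma and every $M>0$: each of the three global properties of $f$ holds if and only if $q\ge0$.

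## References

[1] A. A. Ahmadi and G. Hall. On the complexity of detecting convexity over a box. *Mathematical Programming* 182 (2020), 429–443.

[2] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming* 137 (2013), 453–476.

[3] E. Artin. *The Gamma Function*. Holt, Rinehart and Winston, 1964.

[4] S. Boyd, S.-J. Kim, L. Vandenberghe and A. Hassibi. A tutorial on geometric programming. *Optimization and Engineering* 8 (2007), 67–127.

[5] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[6] T. Chin. Real stability and log concavity are coNP-hard. arXiv:2405.00162, 2024.

[7] D. Guillot, A. Khare and B. Rajaratnam. Preserving positivity for matrices with sparsity constraints. arXiv:1406.3408, 2014.

[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972, 85–103.

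[9] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17 (1965), 533–540.

[10] R. Zheng, I. Sakos and A. Varvitsiotis. Recognizing signomial convexity is hard. arXiv:2610.01812, 2026.

## Appendix A: Curvature Margins for Section 3

This appendix is not needed for Theorem 3.1. It shows that the instances can be given inverse-polynomial curvature margins. With $f$ as in the proof of that theorem and $Y=[-1,1]^{n+1}$, set
$$
F=f+h,\qquad h=\sum_{j=0}^n(x_j^2+x_j^{-2}),\qquad B=\max_{y\in Y}F(e^y)=O(n^6).
$$

Suppose $G$ has an independent set of size $k$. At $(1,\hat x)$, both derivatives in (5) are at most $-2N\le-32$, and $h$ adds $8$ to each. So the second derivatives of $F$ in $x_0$ and in $y_0$ are at most $-24$ there. The second derivative of $\log F$ in $y_0$ is then at most $-24/B$.

Suppose $G$ has no such set. By Lemma 2.2(i), $\nabla^2F\succeq\nabla^2h\succeq2I$ and $\nabla_y^2F(e^y)\succeq\nabla_y^2h(e^y)\succeq8I$ everywhere. For the logarithm we use the familiar argument for sums of log-convex functions (compare [3, Chapter 1]). Along a line with unit direction $d$ in logarithmic coordinates,
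$$
F\,(\log F)''=F''-\frac{(F')^2}{F}=\min_{t\in\mathbb R}\,\bigl(F''+2tF'+t^2F\bigr).
$$
For every $t$, the contribution of $f$ to the last bracket is nonnegative, because $f>0$ and $(f')^2\le ff''$. The contribution of $h$ is
$$
\sum_{j=0}^n\Bigl(x_j^2(t+2d_j)^2+x_j^{-2}(t-2d_j)^2\Bigr),
$$
which is nonnegative everywhere and at least $8e^{-2}>1$ on $Y$. Hence $\log F(e^y)$ is globally convex, and its Hessian is at least $I/B$ on $Y$.
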